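# Taking Turns in Competitive Independent Cascades: Four Extra Seeds Secure the First Mover Half the Adopters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the game, proposed by Carnes, Nagarajan, Wild and van Zuylen, in which two companies take turns choosing disjoint sets of early adopters, after which both products spread through a social network by the same rule. With equal budgets, the company that starts can be left with an arbitrarily small share. We show that in both diffusion models of Carnes et al., on every network and for any number of rounds of one seed each, four extra seeds in its last turn guarantee it half of the expected adopters.

More generally, let the companies choose $a$ and $b$ seeds per turn. A number of extra last-turn seeds depending only on $a$ and $b$ guarantees the first company the share $a/(a+b)$ on every network if and only if $b$ divides $a$. Without extra seeds, its worst-case share is zero when $a\le b$, and at least $1-1/\lceil a/b\rceil-o(1)$ when $a>b$ and the number of rounds grows. These two guarantees also hold in submodular threshold models where a consumer copies the neighbor who convinces it. The strategies come from an existence argument, and we show that finding even the first move of a strategy that secures one half is PSPACE-hard.

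**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Viral Marketing, Competitive Diffusion, Voronoi Games, Strategy Stealing

## 1. INTRODUCTION

A company that promotes a product by word of mouth gives it to a few consumers, called seeds, and relies on them to persuade others. When a rival does the same, each company watches the other and adjusts its next choices. Both would like to know how much of the market their budget entitles them to. Does an equal budget secure half? If it does not, how much more must be spent?

Carnes et al. [4] and Bharathi et al. [2] extended the independent cascade model studied by Kempe et al. [14] to competing products. They showed how a follower who knows the rival's seeds can compute an approximate best response. Carnes et al. closed by proposing the game in which the companies target nodes alternately. That game is the subject of this paper.

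When every edge transmits, it is a form of the Voronoi game, introduced on the line and circle by Ahn et al. [1] and studied on graphs by Teramoto et al. [19]. Gerbner et al. [11] showed that the first player can secure a quarter of any tree, but that on some graphs the second player takes almost everything. The value of additional facilities has been studied for one-round games in low-dimensional spaces [8, 15]. For one round and a single rival seed on an arbitrary network, results from voting theory apply [5, 13, 18]. We know of no earlier result showing that a bounded number of additional seeds compensates the first mover in a long game.

There is reason to doubt that it could. The second company has the last word in every round, so its advantage might accumulate. Moreover, a company that commits all of its seeds in advance may need three times the rival's budget to keep half of the market (Theorem 4).

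We show that the advantage does not accumulate. Four seeds compensate for it, however many rounds are played. With unequal budgets, a bounded surplus always buys a share proportional to the budget exactly when the ratio of the budgets is an integer. The positive results rest on one construction. We let several copies of a supposedly winning strategy for the rival play against one another, and add a small set of seeds just before their final moves. That set takes at least as much from the copies as their final moves can recover.

Section 2 recalls the results we build on and summarizes ours. Section 3 defines the game and the diffusion models. Section 4 proves the guarantees, Section 5 establishes their limits, and Section 6 lists open questions.

## 2. BACKGROUND

**Undominated sets.** Suppose voters rank candidates. Cheng et al. [7] used minimax arguments to construct random committees that do well against every fixed outsider. Jiang et al. [13] rounded these iteratively, obtaining $k$ candidates such that no outsider is preferred to all of them by more than an $O(1/k)$ fraction of the voters. Charikar et al. [5] showed that six candidates bring this fraction below one half. Song, Nguyen and Lin [18] reduced six to five (see also [6]). Our Lemmas 4–6 adapt these arguments, and we prove them in full.

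**Fan's inequality [10].** Let $\Delta$ be a finite-dimensional simplex. Let $\varphi:\Delta\times\Delta\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second, with $\varphi(x,x)\le0$ for all $x$. Then some $x$ satisfies $\varphi(x,x')\le0$ for all $x'$.

**Maker–Breaker games.** Two players alternately claim vertices of a hypergraph. Maker starts, and wins by claiming a whole edge. Deciding whether Maker wins is PSPACE-complete [17].

**Our results.** Throughout, the two products spread by the same rule, a share is a fraction of the expected number of adopters, and extra seeds are placed in the first mover's last turn.

- In the models of [4], four extra turns' worth of seeds secure one half when $a=b$ (Theorem 1).
- A bounded number of extra seeds secures $a/(a+b)$ when $b$ divides $a$ (Theorem 2). Otherwise even a small linear number can fail (Theorem 5).
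- With no extra seeds, any ratio $a/b>1$ secures at least $1/2-o(1)$ as the number of rounds grows (Theorem 3). No positive share is guaranteed when $a/b\le1$ (Theorem 4).
- The strategies of Theorem 1 are PSPACE-hard to find (Theorem 6). If both companies may target the same node, an efficient strategy comes arbitrarily close to the share in Theorem 2 in the models of [4] (Proposition 1).

## 3. MODELING TURN-TAKING COMPETITION

Let $V$ be a finite set of nodes. A *market* assigns a number $c(v,W)\ge0$ to each seed set $W\subseteq V$ and each $v\in W$. This is the expected number of consumers whose adoption traces back to $v$. For $S\subseteq W$ write $c(S,W)=\sum_{v\in S}c(v,W)$, and let $\sigma(W)=c(W,W)$.

The game $\Gamma(a,b,t,h)$ has $t$ rounds. In each round company $A$ takes up to $a$ free nodes, and then company $B$ takes up to $b$ free nodes. In round $t$, company $A$ may take up to $a+h$. All moves are public. Let $I_A$ and $I_B$ be the final sets and let $I=I_A\cup I_B$. We say that $A$ *secures the share* $s$ if it has a strategy that always ends with
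$$c(I_A,I)\ge s\,\sigma(I).$$

A market is *regular* if
$$c(v,W')\le c(v,W)\quad\text{and}\quad\sigma(W)\le\sigma(W')\qquad\text{whenever }v\in W\subseteq W'.$$
In a regular market an additional seed never hurts its owner or helps the rival. Forcing the companies to use their full allowances would therefore not change what they can secure.

A *list market* is given by finitely many lists $L$ of distinct nodes, with weights $w_L\ge0$. A list is *won* by its first seed, if it contains one, and $c(v,W)$ is the weight won by $v$. List markets are regular.

### 3.1 The distance-based and wave propagation models

In both models of [4], each edge is independently active with a given probability, and distances count active edges. In the *distance-based model*, a node copies a uniformly random nearest seed. In the *wave propagation model*, it copies a uniformly random neighbor, along an active edge, that is one step closer to the seed set. Nodes that no seed reaches adopt nothing.

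**Lemma 1.** *Both models are list markets.*

*Proof.* We create one list for each node $u$ and each outcome of the random choices below, weighted by the probability of that outcome. The list consists of the nodes connected to $u$ by active edges.

For the distance-based model, sample the active edges and a uniformly random order of $V$. Sort by distance from $u$, breaking ties by that order. The first seed is then a uniformly random nearest seed.

For wave propagation, sample the active edges and, independently for each node, a uniformly random order of its neighbors. Compare two active paths from $u$ first by length, and then by the order at the node where they diverge. Sort nodes by their best path from $u$. The best path from $u$ to the seed set always steps to the first active neighbor that is closer to that set. This is the wave propagation rule. □

### 3.2 Submodular threshold models

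We also treat a competitive version of the threshold model of [14, 16]. Each node $v$ of a directed graph has a monotone submodular function $f_v$ from sets of in-neighbors to $[0,1]$, with $f_v(\emptyset)=0$. It has an independent threshold $\theta_v$, uniform on $(0,1]$. It also has an order on its in-neighbors, which is fixed or drawn independently of the thresholds.

Seeds adopt at step 0. At step $i$, each node $v$ that has not adopted hears, in its order, from the in-neighbors that adopted at step $i-1$. As soon as the set $X$ heard so far satisfies $f_v(X)\ge\theta_v$, the node adopts the product of the last neighbor heard, its *parent*.

**Lemma 2.** *This model is a regular market.*

*Proof.* Condition on the orders. For fixed thresholds, adding seeds makes no adoption later, so $\sigma$ is monotone.

The number $c(v,W)$ is the sum, over simple paths $v=u_0,u_1,\dots,u_l$, of the probability that $u_{i-1}$ is the parent of $u_i$ for all $i\ge1$. This probability is zero if some $u_i$ with $i\ge1$ is a seed.

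Otherwise, consider the modified process in which each $u_i$ is forced to adopt exactly at step $i$. Let $X_i$ be the set that $u_i$ would hear before $u_{i-1}$ in that process. The path event holds if and only if
$$f_{u_i}(X_i)<\theta_{u_i}\le f_{u_i}(X_i\cup\{u_{i-1}\})\qquad(1\le i\le l).$$
Indeed, under either condition, induction on the step shows that the two processes have the same adoption times. The sets $X_i$ do not depend on the thresholds of the path nodes, so the probability equals
$$\mathbb E\prod_{i=1}^l\big(f_{u_i}(X_i\cup\{u_{i-1}\})-f_{u_i}(X_i)\big).$$
Adding seeds off the path can only enlarge the $X_i$. By submodularity, no factor increases. □

## 4. STRATEGIES FOR THE FIRST MOVER

**Theorem 1.** *Let $k\ge1$ and $0<\beta<1$. In every list market and for all $b$ and $t$, company $A$ secures the share*
$$\min\Big\{\frac12,\ 1-\beta-\frac{(1-\beta)^k+(1-\beta)^{k+1}}2\Big\}$$
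*in $\Gamma(b,b,t,kb)$. In particular, it secures $1/2$ in $\Gamma(1,1,t,4)$.*

For $k=1,2,3,4$, the choices $\beta=0.5,\ 0.45,\ 0.4,\ 0.35$ give shares of at least $1/8$, $0.315$, $0.427$ and $1/2$. The case $t=b=1$, $k=4$ is the five-candidate theorem of [18], with a weak majority.

**Theorem 2.** *Suppose $b$ divides $a$. For every $t$, company $A$ secures $a/(a+b)$ in $\Gamma(a,b,t,h)$, with $h=17(a+b)$ in every list market and with $h=4(a+b)^2/b$ in every regular market.*

**Theorem 3.** *Let $a>b$ and let $N$ be a positive integer. Company $A$ secures*
$$1-\frac1{\lceil a/b\rceil}-\frac1N$$
*in $\Gamma(a,b,t,0)$, in every list market if $t>17Nb$ and in every regular market if $t>4N^2b$.*

The game is finite and has perfect information. Hence, if $A$ cannot secure $1-s$, then $B$ has a deterministic strategy that always ends with $c(I_B,I)>s\,\sigma(I)$. Each proof refutes such a strategy.

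### 4.1 Playing a strategy against itself

The next lemma is a version of the classical strategy-stealing argument with several copies.

**Lemma 3.** *Fix a deterministic strategy for $B$ and a positive integer $m$ with $\ell=a-(m-1)b\ge0$. Let $U_0$ be a set of at most $\ell(t-1)$ nodes. There are disjoint sets $F_1,\dots,F_m$ with the following property, where $W=U_0\cup F_1\cup\dots\cup F_m$.*

*For every $j$ and every $U\subseteq V\setminus W$ with $|U|\le h+(j-1)b$, some play consistent with the strategy ends with*
$$I=W\cup U\cup Z,\qquad I_B=F_j\cup Z,$$
*where $|Z|\le b$ and $Z$ is disjoint from $W\cup U$.*

*Proof.* Run $t-1$ rounds on a common board. In each round a neutral player takes $\ell$ free nodes of $U_0$, or all that remain. Then copies $1,\dots,m$ of the strategy move in order. Each copy treats the nodes taken since its previous turn, or since the start, as one move of $A$. There are at most $\ell+(m-1)b=a$ such nodes, so each copy sees a legal history. Let $F_j$ be the nodes taken by copy $j$. After these rounds all of $U_0$ is taken.

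At most $(m-j)b$ nodes were taken after the last turn of copy $j$. Together with $U$ they number at most $a+h$, so they form a legal final move of $A$. Let $Z$ be the reply of copy $j$. □

Call a set of at most $b$ nodes a *batch*. In a regular market, define the *gain* of $Z$ against $Y$ by
$$g(Z\mid Y)=c(Z\setminus Y,\,Y\cup Z)=\sigma(Y\cup Z)-c(Y,\,Y\cup Z).$$
The first expression shows that $g$ is nonincreasing in $Y$. The second shows that it is nondecreasing in $Z$. Splitting the sum in the first expression and using regularity gives
$$g(Z\cup Z'\mid Y)\le g(Z'\mid Y)+g(Z\mid Y\cup Z').\tag{1}$$

An *$N$-guard* for $W$ is a set $U\subseteq V\setminus W$ such that
$$g(Z\mid W\cup U)\le g(U\mid W)/N\quad\text{for every batch }Z.$$
Lemmas 4 and 6 will show that every $W$ has an $N$-guard of size at most $4N^2b$, and of size at most $17Nb$ in a list market.

*Proof of Theorem 2.* Let $m=(a+b)/b$, and suppose that $B$ can always obtain more than $\sigma(I)/m$. Apply Lemma 3 with $U_0=\emptyset$. Let $U$ be an $m$-guard for $W$ with $|U|\le h$, and let $Z_j$ be the final reply of copy $j$. By regularity, the payoffs of $B$ in the $m$ plays sum to at most
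$$\sum_{j=1}^m\big(c(F_j,W\cup U)+g(Z_j\mid W\cup U)\big)\le c(W,W\cup U)+g(U\mid W)=\sigma(W\cup U).$$
But each payoff exceeds $\sigma(W\cup U\cup Z_j)/m\ge\sigma(W\cup U)/m$, a contradiction. □

*Proof of Theorem 3.* Let $m=\lceil a/b\rceil$, so that $\ell\ge1$. Suppose that $B$ can always obtain more than $(1/m+1/N)\sigma(I)$. Let $U_0$ be an $N$-guard for the empty set with $|U_0|\le t-1$. Apply Lemma 3 with $U=\emptyset$. Each final reply satisfies
$$g(Z_j\mid W)\le g(Z_j\mid U_0)\le\sigma(U_0)/N\le\sigma(W)/N.$$
The $m$ payoffs of $B$ therefore sum to at most $(1+m/N)\sigma(W)$. By assumption their sum is larger, a contradiction. □

### 4.2 Regular markets

A random set that does well against each fixed batch may fail against a batch chosen after the set is seen. We handle this by comparing the set with a second, smaller sample that the rival does not see.

**Lemma 4.** *In a regular market, every $W$ has an $N$-guard of size at most $4N^2b$.*

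*Proof.* For a distribution $x$ on batches in $V\setminus W$, let $X_1,X_2,\dots$ be independent draws and let $S_j=X_1\cup\dots\cup X_j$. Put
$$G_j=\mathbb E\,g(S_j\mid W),\qquad D_j=\mathbb E\,g(X_j\mid W\cup S_{j-1}).$$
Then $G_j$ is nondecreasing and $D_j$ is nonincreasing. Within the seed set $W\cup S_j$, the nodes that belong to $X_i$ and to no other draw receive $D_j$ in expectation, for each $i\le j$. These sets of nodes are disjoint, so $jD_j\le G_j$.

Let $r=2N$ and $k=4N^2$. Apply Fan's inequality to
$$\varphi(x,x')=\mathbb E_{Z\sim x'}\,\mathbb E\,g(Z\mid W\cup S_{r-1})-D_r.$$
This function is continuous in $x$, affine in $x'$, and zero on the diagonal. We obtain $x$ such that $\mathbb E\,g(Z\mid W\cup S_{r-1})\le G_r/r$ for every batch $Z$. (Nodes of $Z$ in $W$ do not affect the gain.)

Let $U=S_k$, and let $S'$ be an independent copy of $S_{r-1}$. By monotonicity and (1), every batch $Z$ satisfies
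$$g(Z\mid W\cup U)\le g(S'\mid W\cup U)+g(Z\mid W\cup S').$$
Average over $S'$, maximize over $Z$, and then average over $U$. Applying (1) to the $r-1$ draws in $S'$ gives
$$\mathbb E\max_Z g(Z\mid W\cup U)\le(r-1)D_{k+1}+\frac{G_r}r\le\Big(\frac rk+\frac1r\Big)G_k=\frac{\mathbb E\,g(U\mid W)}N.$$
Some outcome of $U$ is therefore an $N$-guard. □

### 4.3 List markets

Consider weighted lists on a nonempty finite set of items, a number $0<\beta<1$, and a distribution $x$ on the items. Let $\mu_L$ be the mass of list $L$. Let $Q_L$ be its longest prefix of mass less than $\beta$, and let $P_L$ be $Q_L$ together with the next item, if there is one.

Call $L$ *light* if $\mu_L<\beta$, in which case $P_L=Q_L=L$. Otherwise call it *heavy*, in which case $P_L$ has mass at least $\beta$. The next lemma is the equilibrium bound of [18], adapted to incomplete lists.

**Lemma 5.** *There is a distribution $x$ such that every item $y$ satisfies*
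$$\sum_{L:\,y\in Q_L}w_L\le\sum_Lw_L\min\{\beta,\mu_L\}.$$

*Proof.* Let $\varphi(x,x')=\sum_Lw_L\big(x'(Q_L)-\min\{\beta,\mu_L\}\big)$, with $Q_L$ and $\mu_L$ computed from $x$. The condition $y\in Q_L$ is open in $x$, so $\varphi$ is lower semicontinuous in $x$. It is affine in $x'$, and $\varphi(x,x)\le0$. Apply Fan's inequality and take $x'$ concentrated on $y$. □

To *truncate* a list at $W$ is to delete its first node in $W$ and everything after it. The truncated lists determine what new seeds can win.

**Lemma 6.** *In a list market, every $W$ has an $N$-guard of size at most $17Nb$.*

*Proof.* Truncate the lists at $W$ and put $r=Nb$. Choose $4r$ nodes greedily, each maximizing the weight of lists newly met, and let $M$ be the total weight met. If $M=0$, the empty set is a guard. Otherwise, since the greedy increments are nonincreasing, any further node lies on unmet lists of weight at most $M/(4r)$.

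We protect the lists that were met in stages, as in [13]. Put $\gamma=3M/(4r)$. At stage $i=0,1,\dots$, the lists still under consideration will have weight at most $M4^{-i}$. Let $\beta_i=2^{i-1}\gamma/M$.

If $\beta_i\ge1$, stop. The remaining lists have weight at most $\beta_iM4^{-i}=\gamma2^{-i-1}$.

Otherwise apply Lemma 5 to the remaining lists with $\beta_i$, and draw $\lceil(\ln4)/\beta_i\rceil\le2.4/\beta_i$ independent nodes. Retire every light list and every list whose $P_L$ contains a drawn node. Each list remains with probability at most $1/4$, so we can fix draws that leave at most a quarter of the weight. A new node $y$ can win a retired list only if $y\in Q_L$. By Lemma 5 it wins at most $\gamma2^{-i-1}$ from the lists retired at this stage.

Let $U$ consist of all chosen and drawn nodes. Then $|U|\le4r+9.6M/\gamma\le17r$. A new node gains at most $M/(4r)+\gamma=M/r$. By (1), a batch gains at most $M/N\le g(U\mid W)/N$. □

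To reach the constant four, we use the fact that the second copy in Lemma 3 can be given one more batch than the first.

*Proof of Theorem 1.* Put $\rho=(1-\beta)^k+(1-\beta)^{k+1}$ and $s=\max\{1/2,\ \beta+\rho/2\}$, so that $s\le1$. Suppose that $B$ can always obtain more than $s\,\sigma(I)$. Apply Lemma 3 with $m=2$ and $U_0=\emptyset$, giving $W=F_1\cup F_2$.

Truncate the lists at $W$. Take as items the batches in $V\setminus W$, including the empty batch. Turn each truncated list into the list of batches that meet it, sorted by their earliest node, with ties broken arbitrarily. Let $x$ be given by Lemma 5. Let $U_1$ be the union of $k$ independent draws from $x$, and $U_2$ the union of $k+1$ draws. Lemma 3 gives two plays, with final replies $Z_1$ and $Z_2$.

For each original list $L$ define
$$Y_L=\sum_{j=1}^2\big(\mathbf 1[B\text{ wins }L\text{ in play }j]-s\,\mathbf 1[L\text{ is won in play }j]\big).$$
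By assumption, $\sum_Lw_LY_L>0$ for every outcome of the draws.

Fix $L$. Let $u_j$ and $z_j$ indicate that $L$ is won in play $j$ by a node of $U_j$ and of $Z_j$, respectively. Let $q_j$ indicate $Z_j\in Q_L$. Let $H_j$ indicate that a batch drawn for $U_j$ lies in $P_L$, and let $e$ indicate that $L$ is heavy. We claim that
$$q_j=0\quad\Longrightarrow\quad u_j\ge H_j\ \text{ and }\ z_j\le e(1-H_j).\tag{2}$$
Indeed, if $q_j=0$ and $H_j=1$, a drawn batch meets the truncated list no later than $Z_j$ does. Since $U_j$ and $Z_j$ are disjoint, $U_j$ wins. If $q_j=0$ and $L$ is light, then $Z_j$ misses the truncated list.

*Case 1: $L$ meets $W$.* Let its first node of $W$ lie in $F_i$, and let $j$ be the other index. Company $B$ wins $L$ in play $i$ exactly when $u_i=0$, and in play $j$ exactly when $z_j=1$. By (2),
$$Y_L=1-u_i+z_j-2s\le q_1+q_2+R_L,\qquad R_L:=1-H_i+e(1-H_j)-2s.$$

*Case 2: $L$ misses $W$.* Then
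$$Y_L=\sum_j\big((1-s)z_j-su_j\big)\le q_1+q_2+R_L,\qquad R_L:=\sum_j\big((1-s)e(1-H_j)-sH_j\big).$$
For $q_j=0$ this follows from (2). For $q_j=1$ it follows from $1-s\le1-sH_j$.

The quantity $R_L$ depends only on the draws. We show that
$$\mathbb E R_L\le-2\min\{\beta,\mu_L\}.\tag{3}$$
If $L$ is heavy, both cases give $R_L=(1-H_1)+(1-H_2)-2s$. Hence $\mathbb ER_L\le\rho-2s\le-2\beta$.

If $L$ is light with mass $\mu$, then in the two cases $\mathbb ER_L+2\mu$ is at most, respectively,
$$(1-\mu)^k+2\mu-2s\qquad\text{and}\qquad2\mu-s\big(2-(1-\mu)^k-(1-\mu)^{k+1}\big).$$
Both expressions are convex in $\mu$. Both are nonpositive at $\mu=0$ because $s\ge1/2$, and at $\mu=\beta$ because $2\beta+\rho\le2s$ and $s\le1$. This proves (3).

Fix draws for which $\sum_Lw_LR_L\le-2\sum_Lw_L\min\{\beta,\mu_L\}$. Whatever the replies are, Lemma 5 bounds the weighted sum of each $q_j$ by $\sum_Lw_L\min\{\beta,\mu_L\}$. Hence $\sum_Lw_LY_L\le0$, a contradiction. □

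## 5. LIMITS OF THE GUARANTEES

Call a network *plain* if it is connected and undirected and every edge is active. In both models of [4], every node of a plain network adopts once there is a seed, and a node strictly closer to $I_B$ than to $I_A$ adopts $B$. The next three theorems hold in both models.

**Theorem 4.** *Let $\varepsilon>0$. In each of the following cases there is a plain network on which $B$ can guarantee the stated share in $\Gamma(a,b,t,h)$:*

1. *$1-\varepsilon$, if $a\le b$ and $h=0$;*
2. *$2b/(a+h+b)-\varepsilon$, if $t=1$ and $a+h\ge2b$;*
3. *$bt/((a+b)t+h)-\varepsilon$, for any parameters.*

Part 1 is due to Gerbner et al. [11] when $a=b=1$. Part 2, with $h=a+b-1$, shows that Theorem 2 needs $h\ge a+b$, so its bound for list markets has the right order. Part 2 also shows that a leader who commits in advance may need $3b$ seeds to keep half against $b$. Part 3 shows that the shares $1/2$ and $a/(a+b)$ cannot be raised uniformly in $t$.

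**Theorem 5.** *Suppose $b$ does not divide $a$. There is $\delta=\delta(a,b)>0$ such that, for all $t\ge1/\delta$ and $h\le\delta t$, company $B$ can guarantee the share $b/(a+b)+\delta$ in $\Gamma(a,b,t,h)$ on some plain network.*

**Theorem 6.** *Fix $h\ge4$. Given a plain network and $t$, it is PSPACE-hard to find a first move from which $A$ secures $1/2$ in $\Gamma(1,1,t,h)$.*

### 5.1 From lists to networks

We build all examples as list markets and transfer them by the following lemma.

**Lemma 7.** *Take a list market of total weight 1, game parameters, and $\varepsilon>0$. There is a plain network containing the market's nodes, with a rule for reading moves of $A$ as moves in the market, such that the following holds. If $B$ follows a market strategy, its share of the network is at least the weight it wins in the market minus $\varepsilon$. For rational weights, the construction is polynomial in the size of the market, $at+h$ and $1/\varepsilon$.*

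*Proof.* Let the market have $n$ nodes. Append the missing nodes to each list, which cannot hurt $B$. Approximate the weights, within total variation distance $\varepsilon/3$, by $M\ge3(at+h)/\varepsilon$ equally weighted lists.

Give each list a hub, joined to the $i$th node of the list by a new path of length $n+i$. Attach equally many leaves to each hub, enough that leaves make up at least a $1-\varepsilon/3$ fraction of the network.

When $A$ takes a market node $v$, or an interior node of a path ending at $v$, read this as taking $v$ if $v$ is still free in the market. Ignore all other choices of $A$. Call a hub *spoiled* if $A$ takes it, one of its leaves, or an interior node of one of its paths. At most $\varepsilon M/3$ hubs are spoiled.

Consider an unspoiled hub whose list is won by $B$ at position $i$. Its distance from $I_B$ is at most $n+i$. A shortest path from it to a seed of $A$ first reaches some market node $v$. If the path goes on to another hub, its length exceeds $2n$. Otherwise $v$ is a seed in the market play. Then either $v$ comes after position $i$, or it is the winning node of $B$ and the path continues beyond it. In every case the length exceeds $n+i$.

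So the leaves of this hub adopt $B$. The three losses of $\varepsilon/3$ give the claim. □

*Proof of Theorem 4.* By Lemma 7 it suffices to give list markets. In each, all lists have equal weight and $n$ is large.

For part 1, use the nodes $\mathbb Z_n$ and the $n$ lists $(i,i+1,\dots,i-1)$. Company $B$ answers each node $v$ of $A$ by taking $v-1$, if it is free. Each seed of $A$ then wins only one list, so $A$ wins at most $at/n$.

For part 2 we use the product of cycles from [5, 13]. Put $K=a+h$, and arrange $K+b$ groups in a cycle, each a copy of $\mathbb Z_n$. List $(i,r)$ runs through the groups cyclically from group $i$, and through each group cyclically from $r$. Measure weight in units of $1/(K+b)$.

Suppose $A$ occupies $p\ge1$ groups. For an occupied group $i$, let $k_i$ be its number of seeds and $e_i$ the number of empty groups immediately before it. One seed in the last of these empty groups wins $e_i$ units. If $k_i=1$, a seed just before that of $A$ instead wins $(1-1/n)(e_i+1)$ units. Let $y_i=e_i+\mathbf 1[k_i=1]$. These gains concern disjoint sets of lists, and
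$$\sum_iy_i\ge\sum_i(e_i+2-k_i)\ge b+p.$$
If $p\le b$, then $\sum_iy_i\ge K+b-p\ge2b$. If $p>b$, either the $b$ largest $y_i$ are all at least 2, or the other $p-b$ are all at most 1. Either way the $b$ largest sum to at least $2b$. So $B$ wins at least $(1-1/n)\,2b/(K+b)$.

For part 3, use all orders of $n$ nodes. All seeds then win equal weight. □

### 5.2 Budget ratios that are not integers

The example for Theorem 5 hides an election inside a nearly symmetric market. Later seeds act as votes for earlier ones, and $B$ has enough votes for one of $m$ seats although its share of the budget is below $1/m$. To build it we use the known fact that random rankings can produce any small perturbation of uniform choice (see [9]). We include a proof.

**Lemma 8.** *Let $Y$ be finite. Let real numbers $\psi(v,X)$, for $v\in X\subseteq Y$, satisfy $\sum_{v\in X}\psi(v,X)=0$. For all sufficiently small $\eta>0$ there is a distribution on orders of $Y$ under which $v$ is first in $X$ with probability $1/|X|+\eta\psi(v,X)$, for all $v$ and $X$.*

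*Proof.* Fix distinct $u,v\in X$ and a set $K\subseteq Y\setminus\{u,v\}$. Give weight $+1$ to an order that begins with $K,u,v$, and weight $-1$ to the same order with $u$ and $v$ exchanged. On a set $X'$, this transfers one unit from $v$ to $u$ if $X'$ contains both and misses $K$. Otherwise it has no effect.

Sum these signed weightings over $K=(Y\setminus X)\cup J$, for $J\subseteq X\setminus\{u,v\}$, with signs $(-1)^{|J|}$. By inclusion and exclusion, the transfer now occurs only for $X'=X$. Such transfers span all admissible $\psi$. Add $\eta$ times the resulting signed weighting, which has total weight zero, to the uniform distribution. □

*Proof of Theorem 5.* Let $d=a+b$, $q=b/d$ and $m=\lfloor1/q\rfloor$. Since $b$ does not divide $a$,
$$\frac1{m+1}<q<\frac1m.$$
Take a set $H$ of $d$ nodes, called *heads*. A *type* is a $b$-element subset of $H$, and there are $T=\binom db$ types. Add $2dt$ nodes of each type, called *tails*. Put
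$$\gamma=\frac{q-1/(m+1)}{4T},\qquad r=\Big\lceil\frac2{(1-mq)\gamma^2}\Big\rceil.$$

A type is *elected* in a set $X$ if more than a $1/(m+1)$ fraction of the tails in $X$ have that type. At most $m$ types are elected. For $v\in H\subseteq X$ let
$$\psi(v,X)=\sum_{J\text{ elected in }X}\big(\mathbf 1[v\in J]-q\big),$$
and let $\psi(v,X)=0$ otherwise. These numbers sum to zero over $v\in X$.

To generate a list, choose a uniformly random set $S$ of $r$ tails and order $H\cup S$ according to Lemma 8. There are at most $T^r$ patterns of types in $S$, so one value of $\eta$ works for every $t$. Set
$$\delta=\min\{\gamma,\ 1/r,\ \eta b(1-mq)/8\}.$$

Since $t\ge2$, company $B$ can take a set $J^*$ of $b$ heads in its first turn. In every later turn it takes $b$ tails of type $J^*$, and the supply suffices because $h\le t$. At the end, give $A$ all remaining heads, and enough tails that $I$ contains exactly $dt+h$ tails. This can only hurt $B$. The fraction of these tails that belong to $B$ is
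$$q'=\frac{b(t-1)}{dt+h}\in[q-2\delta,\ q].$$

Let $X=H\cup(S\cap I)$. Conditional on $|S\cap I|=j$, the uniform term $1/|X|$ gives $B$ an expected weight of $(b+q'j)/(d+j)\ge q'$. The perturbation adds
$$\eta\,\mathbb E\sum_{J\text{ elected in }X}\big(|J\cap J^*|-qb\big)\ge\eta b\big(\Pr[J^*\text{ is elected in }X]-mq\big).$$

For a tail $y$ put $\xi(y)=\mathbf 1[y\in I_B]-\mathbf 1[y\in I]/(m+1)$. The type $J^*$ is elected whenever $\sum_{y\in S}\xi(y)>0$. The mean of $\xi$ over all tails is at least $(q'-1/(m+1))/(2T)\ge\gamma$, and the sum has variance at most $r$. By Chebyshev's inequality, $J^*$ fails to be elected with probability at most $1/(r\gamma^2)\le(1-mq)/2$.

Thus $B$ wins at least $q-2\delta+\eta b(1-mq)/2\ge q+2\delta$. Apply Lemma 7 with $\varepsilon=\delta$. □

### 5.3 Computing the strategies

Bodwin and Grossman [3] showed, for other games, that moves guaranteed by strategy stealing can be PSPACE-hard to find. Our reduction forces $A$ to choose a side in a Maker–Breaker game.

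*Proof of Theorem 6.* Given a hypergraph, take as heads the vertices of three disjoint copies of it and two further nodes $p,p'$. Add a dummy head if needed to make their number $d$ even. Put $t=(h+1)d$. There is one type for each edge $e$ of the copies, and one *reserve* type. Each type has $2t+h$ tails.

For each tail $y$ and head $v$, create the list $(y,v)$. Its weight is $1/d+\mathbf 1[v\notin e\cup\{p\}]$ if $y$ has type $e$, and $\mathbf 1[v\ne p']$ if $y$ has the reserve type. Let $\Lambda$ be one more than the total weight of these lists. Give each head a one-node list that brings the weight of all lists containing it to $\Lambda$.

Company $B$ will take heads as long as any remain. It gets at least $d/2$ of them, and all are gone before the last round. If it gets more than $d/2$, its lead over $A$ is at least $2\Lambda-2(\Lambda-1)=2$.

Otherwise the heads contribute equally, and each tail adds to its owner's lead twice the weight it takes from the rival's heads. If $R$ is the rival's set of heads, a tail is therefore worth
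$$d+1-2|R\cap(e\cup\{p\})|\ \text{ for type }e,\qquad d-2|R\cap\{p'\}|\ \text{ for the reserve type}.$$

Suppose Maker wins the given game and $A$ does not open with $p$. Then $B$ takes $p$. After the second move of $A$, some copy is untouched, and $B$ plays Maker there and claims an edge. It then has a type worth $d+1$, while every tail of $A$ is worth at most $d$.

Suppose instead that Maker loses and $A$ opens with $p$. Then $B$ takes $p'$ and answers as Breaker in each copy, taking any free head when no answer is needed. Every edge ends with a head of $B$. Reserve tails are worth $d$ to $B$, while every tail of $A$ is worth at most $d-1$.

In both cases $B$ takes $t-d/2$ tails of its best type, and $A$ takes at most $h$ more tails than that. The lead of $B$ is at least $t-d/2-hd\ge1$, out of a total weight of $d\Lambda$.

Normalize the weights and apply Lemma 7 with $\varepsilon=1/(4d\Lambda)$. The network has polynomial size. By Theorem 1 it has a first move that secures $1/2$. By the two cases above, any such move is read as $p$ if and only if Maker wins. □

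The situation changes if both companies may target the same consumer, as in [2, 12], because $A$ can then imitate $B$ directly.

**Proposition 1.** *Fix $a,b$ with $b$ dividing $a$, and let $h=17(a+b)$. In either model of [4], allow a node to be targeted repeatedly, and let it adopt each product with probability proportional to the number of times it was targeted for that product. Then $A$ has a randomized strategy, running in time polynomial in the network size, $t$ and $1/\varepsilon$, that obtains the share $a/(a+b)-\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Replace each node on each list by $(a+b)t+h$ clones, placed consecutively in uniformly random order. The new game is the ordinary game in this list market. Put $m=(a+b)/b$.

Company $A$ passes at first, and answers each seed of $B$ in its next turn with $m-1$ clones of the same node. Let $W$ be the seed set after the last answer, and $F$ the part owned by $B$. In that same turn, $A$ adds an $m$-guard $U$. By symmetry among clones, $c(F,W\cup U)=c(W,W\cup U)/m$. After any final reply, $B$ therefore has at most $\sigma(W\cup U)/m$.

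There are polynomially many sets $U$ of size at most $h$ and polynomially many batches $Z$. By simulation and Hoeffding's inequality, all the required gains can be estimated within $\varepsilon/4$ with probability at least $1-\varepsilon$. Choosing $U$ to minimize the estimate of $\max_Zg(Z\mid W\cup U)-g(U\mid W)/m$ loses at most $\varepsilon$ adopters. This suffices, since $\sigma(I)\ge1$ whenever $I$ is nonempty. □

## 6. CONCLUDING REMARKS

When two companies seed a network in turn at equal rates and their products spread alike, the disadvantage of starting is worth a bounded number of turns. The bound depends on neither the network nor the length of the campaign, and it holds in every regular market. No such compensation exists for the company that moves second, since the first can take the center of a star.

Several questions remain open. For $a=b=1$ in the models of [4], our results place the necessary number of extra seeds between two and four. When $a>b$ and $b$ does not divide $a$, the worst-case share in long games is at least $1-1/\lceil a/b\rceil-o(1)$ and bounded away from $a/(a+b)$, but we have not determined it. The proof of Theorem 5 also uses the fact that the extra seeds come after the first round, and we do not know whether they would be more powerful at the start.

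Finally, Theorem 6 concerns the exact share $1/2$. It leaves open whether a polynomial-time strategy with a bounded number of extra seeds can secure a constant share when targets are exclusive.
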